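\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Dcon}{\stackrel{D}{\rightarrow}}
\newcommand{\Pcon}{\stackrel{P}{\rightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{{\bf The critical bandwidth of the quantile spectral density test and of its rank version}}
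\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The goodness of fit test of Lee and Subba Rao measures the $L^2$ distance between an estimated and a conjectured quantile spectral density. Their normal limit theorem is stated for strong mixing at the rate $r^{-s}$ with $s>2$. For every $s>1$ we determine, up to a logarithmic factor, the bandwidths $M=o(T)$ for which the limit holds, $T$ being the sample size. If $s>3/2$, it is enough that $M\to\infty$. If $1<s\leq 3/2$, there is a critical bandwidth $T^{\gamma}$, $\gamma=(4-2s)/(s+1)$. The statistic is asymptotically normal when $M/(T^{\gamma}\log^4T)\to\infty$, and there is a process for which normality fails, under any centring, whenever $M=O(T^{\gamma})$. We also obtain the null distribution of the rank version of the statistic, which was left open. This needs no smoothness of the copulas and allows for estimated parameters.
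\end{abstract}

\section{Introduction}

A nonlinear time series model can reproduce the autocovariances of the data and still misrepresent their serial dependence. One way to detect this is to examine the covariances of the indicators $I(X_t\leq x)$ over all thresholds. Skaug and Tj{\o}stheim (1993) and Hong (2000) test for serial independence in this way. Lee and Subba Rao (2011) allow the null model itself to be dependent. Their statistic $\Q_T$ is a quadratic distance between a lag window estimator of the quantile spectral density, based on $M$ lags and $T$ observations, and its value under the null. Their main theorem states that $\Q_T$ is asymptotically normal if $M\to\infty$, $M/T\to0$ and the $\alpha$-mixing coefficients are $O(r^{-s})$ for some $s>2$. They also define a rank version, which does not require the marginal distribution to be specified, and leave its distribution open.

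Quadratic statistics with a growing number of lags have mostly been studied for ordinary autocovariances. Hong (1996) treats independent noise, Dette and Paparoditis (2009) linear processes, Eichler (2008) processes with summable cumulants of all orders, and Shao (2011) white noise with geometrically decaying dependence. Xiao and Wu (2014) allow correlation and polynomial decay. They require $\sum_kk^6\delta_8(k)<\infty$, where $\delta_8$ is the physical dependence measure, and $M=O(T^{\beta})$ with $\beta<1$. Leucht, Paparoditis, Rademacher and Sapatinas (2022) give a version for linear processes in a Hilbert space. For ranks, Dette, Hallin, Kley and Volgushev (2015) and Kley, Volgushev, Dette and Hallin (2016) develop the estimation of the copula spectral density, and Birr, Kley and Volgushev (2019) use it for graphical model checks. Goto et al.\ (2022) prove weak convergence of the integrated copula spectrum, assuming geometric decay of cumulants and differentiability in the quantile levels. These results concern linear functionals of the rank periodogram. We know of no limit theorem for the quadratic rank statistic under a dependent null, and of no result identifying the bandwidths for which either statistic is normal under slow mixing.

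In this paper we answer both questions for all $s>1$, the range in which mixing guarantees that the quantile covariances are summable. In Section \ref{sec:def} we explain why slow mixing should impose a {\it lower} bound on the bandwidth, and define the statistics. In Section \ref{sec:null} we state asymptotic normality above the critical bandwidth, and in Section \ref{sec:below} its failure at and below that bandwidth. In Section \ref{sec:rank} we transfer both conclusions to the rank statistic. The proofs are in the Appendix.

\section{The quantile spectral density and the two test statistics}\label{sec:def}

\subsection{Motivation}

The following heuristic is not used in the proofs. Mixing at the rate $r^{-s}$ permits the series to become stuck at one value for $L$ or more steps, with probability about $L^{-s-1}$ per unit of time. The longest such spell in the sample then has length about $q=T^{1/(s+1)}$. It moves each of the first $q$ sample covariances by about $q/T$. If $M\geq q$, it therefore adds about $q^3/T^2$ to a statistic whose regular fluctuations have order $\sqrt M/T$. The spell is negligible only when $M$ is much larger than $q^6/T^2=T^{(4-2s)/(s+1)}$.

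Still longer spells are unlikely to be observed, but they can dominate the mean and variance of the statistic. For this reason we do not calculate its moments. We work instead on an event on which the accumulated effect of the distant past is small.

\subsection{The quantile and copula spectral densities}

Let $\{X_t\}$ be strictly stationary with a nondegenerate marginal distribution $F$. The quantile covariances and the quantile spectral density are
\[
C_r(x,y)=\cov\big(I(X_0\leq x),I(X_r\leq y)\big),\qquad
G(x,y;\omega)=\frac1{2\pi}\sum_rC_r(x,y)e^{ir\omega}.
\]
Let $\widehat F_T$ be the empirical distribution function and $Z_t(x)=I(X_t\leq x)-\widehat F_T(x)$. For $r\geq0$ put
\[
\widehat C_r(x,y)=\frac1T\sum_{t=1}^{T-r}Z_t(x)Z_{t+r}(y),\qquad \widehat C_{-r}(x,y)=\widehat C_r(y,x).
\]
The lag window $\lambda$ is even, bounded, Riemann integrable and zero outside $[-1,1]$, with $\int\lambda^4>0$. The estimator of $G$ is $\widehat G_T=(2\pi)^{-1}\sum_r\lambda(r/M)\widehat C_re^{ir\omega}$.

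When $F$ is continuous, we write $\C_r$ for the quantile covariances of $\{F(X_t)\}$. Their Fourier transform is the copula spectral density. We define $\widehat\C_r$ in the same way as $\widehat C_r$, with the normalised ranks $\widehat F_T(X_t)$ as the data.

\subsection{The test statistics}

The first null hypothesis specifies $F=F_0$ and $C_r=C_{0,r}$ for all $r$. The second specifies only $\C_r=\C_{0,r}$ for all $r$. By Parseval's identity, the two statistics of Lee and Subba Rao (2011) are, up to a constant factor,
\begin{align*}
\Q_T&=\sum_r\lambda(r/M)^2\iint|\widehat C_r(x,y)-C_{0,r}(x,y)|^2dF_0(x)dF_0(y),\\
\Q_{T,\C}&=\sum_r\lambda(r/M)^2\int_0^1\!\!\int_0^1|\widehat\C_r(u_1,u_2)-\C_{0,r}(u_1,u_2)|^2du_1du_2 .
\end{align*}
From now on the null hypothesis holds, and we drop the subscript $0$.

\section{Sampling properties}

\begin{assumption}\label{ass}
For some $s>1$ and $K<\infty$, and all $r\geq1$,
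\[
\alpha(r):=\sup_{A\in\sigma(X_t:t\leq0),\ B\in\sigma(X_t:t\geq r)}|P(A\cap B)-P(A)P(B)|\leq Kr^{-s}.
\]
The integer bandwidth satisfies $M\to\infty$ and $M/T\to0$.
\end{assumption}

\subsection{Sampling properties of $\Q_T$ under the null hypothesis}\label{sec:null}

Let $\gamma=(4-2s)/(s+1)$ and
\[
\mu=2\pi\int_{-\pi}^{\pi}\Big(\int G(x,x;\omega)dF(x)\Big)^2d\omega,\quad
\nu=(2\pi)^3\int_{-\pi}^{\pi}\Big(\iint|G(x,y;\omega)|^2dF(x)dF(y)\Big)^2d\omega,
\]
\[
E_T=\frac{\mu}{T}\sum_r\lambda(r/M)^2\Big(1-\frac{|r|}T\Big),\qquad
V_T=\frac{4\nu M}{T^2}\int_{-1}^1\lambda(u)^4du.
\]
Since $F$ is nondegenerate, $\nu>0$. Both $E_T$ and $V_T$ are determined by the null hypothesis.

\begin{theorem}\label{thm:null}
Suppose Assumption \ref{ass} holds. If $s\leq3/2$, suppose also that
\begin{equation}\label{eq:band}
\frac{M}{T^{\gamma}\log^4T}\to\infty.
\end{equation}
Then $V_T^{-1/2}(\Q_T-E_T)\Dcon\mathcal N(0,1)$.
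\end{theorem}

\begin{remark}
{\rm For $s>2$ this is the theorem of Lee and Subba Rao (2011), apart from normalising constants and the factor $1-|r|/T$. That factor, which also appears in Xiao and Wu (2014), can be omitted if and only if $M=o(T^{2/3})$. We follow Lee and Subba Rao in aiming at a martingale central limit theorem, but use none of their estimates. Their argument bounds the $L^p$ norms of conditional expectations at distance $j$ by a multiple of $\alpha(j)$, whereas strong mixing gives only $\alpha(j)^{1/p}$ in general.}
\end{remark}

\subsection{Behaviour of $\Q_T$ below the critical bandwidth}\label{sec:below}

\begin{theorem}\label{thm:below}
Let $1<s\leq3/2$, and let $\lambda$ be continuous and nonzero at zero. There is a strictly stationary process, with uniform marginal and $\alpha(r)=O(r^{-s})$, that has the following property. If $M\to\infty$ and $M=O(T^{\gamma})$, then for no constants $c_T$ does $V_T^{-1/2}(\Q_T-c_T)$ converge to a normal distribution, even along a subsequence. If in addition $s<3/2$ and $M=o(T^\gamma)$, the sequence is not tight.
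\end{theorem}

Thus, for such a window and $M\asymp T^{b}$ with $0<b<1$, the normal limit holds for every process with mixing exponent $s$ {\it if and only if} $s>3/2$ or $b>(4-2s)/(s+1)$. The critical exponent tends to $1$ as $s\downarrow1$. It equals $2/5$ at $s=3/2$, and for larger $s$ the restriction disappears altogether. We do not know whether the logarithm in (\ref{eq:band}) can be removed.

\subsection{Sampling properties of the rank statistic}\label{sec:rank}

\begin{theorem}\label{thm:rank}
Suppose Assumption \ref{ass} holds, $F$ is continuous and $M=o(T/\log^{\kappa}T)$, where $\kappa=\max\{8,5/(s-1)\}$. Then
\[
V_T^{-1/2}(\Q_{T,\C}-\Q_T)\Pcon0 .
\]
Hence, for these bandwidths, Theorems \ref{thm:null} and \ref{thm:below} hold with $\Q_{T,\C}$ in place of $\Q_T$.
\end{theorem}

The copulas may be singular, and ties may occur. For continuous $F$, the constants $\mu$ and $\nu$ depend only on $\{\C_r\}$, so the test can be carried out without knowing $F$. The same argument covers a fitted model $\C_r(\cdot\,;\theta)$ with true parameter $\theta_0$.

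\begin{corollary}\label{cor}
Suppose the conditions of Theorems \ref{thm:null} and \ref{thm:rank} hold and $\widehat\theta-\theta_0=O_p(T^{-1/2})$. Suppose also that $\sup_{u_1,u_2}|\C_r(u_1,u_2;\theta)-\C_r(u_1,u_2;\theta_0)|\leq a_r|\theta-\theta_0|$ for $\theta$ near $\theta_0$, where $\sum_ra_r<\infty$. If $\Q_{T,\C}$, $E_T$ and $V_T$ are all computed from $\C_r(\cdot\,;\widehat\theta)$, then $V_T^{-1/2}(\Q_{T,\C}-E_T)\Dcon\mathcal N(0,1)$.
\end{corollary}

\appendix

\section{Proofs}

We may assume that $|\lambda|\leq1$. We may also assume that $s<2$, since a larger $s$ can be replaced by $7/4$. The letter $K$ denotes a generic constant, and $a\lesssim b$ means $a\leq Kb$. We write $\bar\alpha(r)=(1+|r|)^{-s}$, $\lambda_r=\lambda(r/M)$, $w_r=\lambda_r^2$ and $\F_t=\sigma(X_u:u\leq t)$. Hilbert spaces are separable. Tensors, kernels and Hilbert--Schmidt operators are identified, and $\|\cdot\|$ is always the Hilbert norm. The operator norm is $\|\cdot\|_{\op}$, and $\|Y\|_p=(\Ex\|Y\|^p)^{1/p}$. Put
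\[
z_t=I(X_t\leq\cdot)-F(\cdot)\in L^2(F),\qquad \tau_h=\Ex\ip{z_0}{z_h}.
\]
Then $C_r=\Ex(z_0\otimes z_r)$ and $\mu=\sum_h\tau_h^2$. We use three known inequalities.

\begin{itemize}
\item[(I1)] (Dehling and Philipp, 1982.) Let $\xi,\eta$ be Hilbert space valued, bounded by one, and measurable with respect to $\sigma$-fields $\mathcal G,\mathcal G'$ with mixing coefficient $\alpha$. Then $|\Ex\ip\xi\eta-\ip{\Ex\xi}{\Ex\eta}|\leq K\alpha$ with $K$ absolute; this is a form of Grothendieck's inequality. Equivalently, $\Ex\|\Ex(\eta|\mathcal G)-\Ex\eta\|\leq K\alpha$.
\item[(I2)] (Peligrad, Utev and Wu, 2007.) If $\{\xi_t\}$ is real, stationary and adapted, and $p\geq2$, then
\[
\Big\|\max_{k\leq n}\Big|\sum_{t=1}^k\xi_t\Big|\Big\|_p\leq K_p\sqrt n\Big(\|\xi_1\|_p+\sum_{k=1}^nk^{-3/2}\Big\|\sum_{t=1}^k\Ex(\xi_t|\F_0)\Big\|_p\Big).
\]
\item[(I3)] (Pinelis, 1994, Theorem 3.4.) Suppose a Hilbert space valued martingale starts at zero, its increments are bounded by $2a$, and their conditional second moments sum to at most $a^2$. Then its norm exceeds $xa$ with probability at most $Ke^{-x/K}$, with $K$ absolute.
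\end{itemize}

We call a centred sequence $\{y_t\}$ {\it $\ell$-regular} if $y_t$ is a function of $X_{t-\ell},\ldots,X_t$, $\|y_t\|\lesssim1$ and
\[
\|\Ex(y_t\otimes y_{t+k})\|+|\Ex\ip{y_t}{y_{t+k}}|\lesssim\bar\alpha(k),
\]
with constants not depending on $\ell$ or $T$. By (I1), $\{z_t\}$ is $\ell$-regular for every $\ell$.

\begin{lemma}\label{lem:mom}
Let $\R\subset\{0,\ldots,\ell\}$.
\begin{itemize}
\item[(i)] The sequences $|\R|^{-1/2}(z_{v-r}\otimes z_v-C_r)_{r\in\R}$ and $|\R|^{-1/2}(\ip{z_{v-r}}{z_v}-\tau_r)_{r\in\R}$ are $\ell$-regular. This remains true if the coordinates are multiplied by bounded deterministic weights depending on $(v,r)$, or if $z_t$ is any bounded, centred, Hilbert space valued function of $X_t$.
\item[(ii)] Let $S_n^*=\big(\sum_{r\in\R}\max_{k\leq n}\|\sum_{v=1}^k(z_{v-r}\otimes z_v-C_r)\|^2\big)^{1/2}$. Then $\|S_n^*\|_p\lesssim\sqrt{n|\R|}$ for fixed $2\leq p<2s$, and $\|S_n^*\|_4^4\lesssim|\R|^2n^{4-s}$.
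\end{itemize}
\end{lemma}
PROOF. For (i) it suffices to show that $\Ex\|\Ex(y_v|\F_{v-k})\|\lesssim\bar\alpha(k)$. Let $j=\lceil k/2\rceil$. We apply (I1) to the vector of coordinates with $r<j$. Given $\F_{v-j}$, each remaining coordinate has, before normalisation, a conditional mean of norm at most $\|\Ex(z_v|\F_{v-j})\|+K\bar\alpha(j)$. A second use of (I1) proves (i).

The same argument applies to the bounded scalars $\xi_v=z_{v-r}(x)z_v(y)-C_r(x,y)$. It gives $\|\Ex(\xi_k|\F_0)\|_p\lesssim k^{-s/p}$ uniformly in $r,x,y$. The right side of (I2) is then $\lesssim\sqrt n\sum_{k\leq n}k^{-1/2-s/p}$. Minkowski's inequality in $L^{p/2}$ gives (ii). \hfill$\Box$

\medskip
For $\R\subset\{1,\ldots,m\}$ and an interval of integers $\I$, define
\[
S(\I)=\Big(\lambda_r\sum_{v\in\I}(z_{v-r}\otimes z_v-C_r)\Big)_{r\in\R},\qquad S(n)=S([1,n]),
\]
with $S(n)=0$ for $n\leq0$. Let $\Sigma_h$ be the operator on such vectors with kernel $\lambda_r\lambda_{r'}C_{h+r-r'}(x,x')C_h(y,y')$, and let $\Sigma=\sum_h\Sigma_h$. Since $\sup|C_r|\lesssim\bar\alpha(r)$, we have $\|\Sigma_h\|_{\op}\lesssim\bar\alpha(h)$ and $\|\Sigma_h\|\lesssim\sqrt m\,\bar\alpha(h)$.

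\begin{lemma}\label{lem:cov}
For $r,r'\geq1$, uniformly in $x,y,x',y'$,
\begin{equation}\label{eq:cum}
\sum_h\big|\cov\big(z_{-r}(x)z_0(y),z_{h-r'}(x')z_h(y')\big)-C_{h+r-r'}(x,x')C_h(y,y')\big|\lesssim\max(r,r')^{1-s}.
\end{equation}
Consequently, for every deterministic positive semidefinite $\Theta$,
\begin{gather}
\Big\|\Ex[S(\I)\otimes S(\I')]-\sum_{v\in\I,v'\in\I'}\Sigma_{v'-v}\Big\|\lesssim|\I|m^{2-s},\label{eq:hs}\\
\Ex\|S(\I)\|^2=|\I|\mu\sum_{r\in\R}w_r+O(m+|\I|m^{2-s}),\label{eq:mean}\\
\Ex\ip{S(\I)}{\Theta S(\I)}\lesssim|\I|\big\{\min(\tr\,\Theta,\sqrt m\|\Theta\|)+m^{2-s}\|\Theta\|\big\}.\label{eq:theta}
\end{gather}
\end{lemma}
PROOF. The difference in (\ref{eq:cum}) is $C_{h+r}(x,y')C_{h-r'}(y,x')$ plus a fourth order cumulant. The product sums to $O(\bar\alpha(r+r'))$. The times $-r,0,h-r',h$ split into two groups at distance at least $\max(r,r',|h|)/3$. Hence the cumulant is $O(\max(r,r',|h|)^{-s})$, which proves (\ref{eq:cum}). Summing the squared bound over $r,r'$ gives (\ref{eq:hs}). Summing the bound over $r=r'$, and using $\sum|h|\tau_h^2<\infty$, gives (\ref{eq:mean}). Finally, (\ref{eq:theta}) follows from (\ref{eq:hs}) and the two bounds on $\Sigma_h$. \hfill$\Box$

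\begin{lemma}\label{lem:lln}
Let $\R=(R,M]$ with $0\leq R=o(M)$, and put $\sigma^2=\nu\int_0^1\lambda^4$. Then $\|\Sigma\|^2/M\to\sigma^2$. If $\Theta=\Sigma$, or $\Theta=\Sigma_h$ with $h$ fixed, then
\[
\max_{0\leq n\leq T}\Ex\big|\ip{S(n)}{\Theta S(n)}-n\ip\Sigma\Theta\big|=o(TM).
\]
\end{lemma}
PROOF. We have $\|\Sigma\|^2=\sum_{r,r'}w_rw_{r'}\nu_{r-r'}$, where $\nu_k=\|\sum_hC_{h+k}\otimes C_h\|^2$. By Parseval's identity $\sum_k\nu_k=\nu$. The first claim follows because $\lambda$ is continuous almost everywhere. The $(r,r')$ block of $\Theta$ is $O(\bar\alpha(r-r'))$, so (\ref{eq:cum}) gives
\[
\Ex\ip{S(n)}{\Theta S(n)}=\sum_k(n-|k|)_+\ip{\Sigma_k}{\Theta}+O(TM^{2-s})=n\ip\Sigma\Theta+o(TM).
\]

It remains to prove concentration. Fix $N$ and $p\in(2,2s)$. Cut $[1,n]$ into $N$ nearly equal intervals and delete the first $2M$ points of each, leaving $\I_1,\ldots,\I_N$. This changes $S(n)$ by $O(NM)=o(\sqrt{TM})$ in $L^2$. The variables $Y_i=S(\I_i)/\sqrt{TM}$ depend on stretches at least $M$ apart, and $\|Y_i\|_p\lesssim N^{-1/2}$. Let $\bar Y_i=Y_iI(\|Y_i\|\leq L)$. For $i\neq j$, we apply (I1) to the tensor squares and use (\ref{eq:hs}) to obtain
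\[
\Ex\ip{\bar Y_i}{\Theta\bar Y_j}^2\lesssim(M+M^{4-2s})/M^2+L^4\bar\alpha(M)\to0 .
\]
By uniform integrability, $\Ex|\ip{Y_i}{\Theta Y_j}|\to0$. The variables $\xi_i=N\ip{Y_i}{\Theta Y_i}$ are bounded in $L^{p/2}$. Truncating them at $L$ gives
\[
\Ex\Big|\frac1N\sum_i(\xi_i-\Ex\xi_i)\Big|\lesssim L^{1-p/2}+L\big(N^{-1}+\bar\alpha(M)\big)^{1/2}.
\]
All bounds are uniform in $n$. Let $T$, then $N$, then $L$ tend to infinity. \hfill$\Box$

\medskip
The next lemma takes the place of higher moment calculations. The separation of a drift that is small in $L^1$ is familiar from Fuk--Nagaev inequalities for mixing sequences (see Rio, 2017). What matters here is that the exceptional event does not depend on the coefficients. Part (c) uses the decomposition of Gordin (1969).

\begin{lemma}\label{lem:block}
Let $\ell\leq T$ satisfy $\epsilon:=T\ell^{-s-1}\to0$. For $1\leq j\leq\lceil T/\ell\rceil$, let $A_j,B_j$ be bounded random Hilbert--Schmidt operators for which $A_jB_j$ is defined. Suppose that $B_j$ is a centred function of $\{X_t:(j-2)\ell<t\leq j\ell\}$, that $\|B_j\|\leq\beta$, and that $A_j$ is $\F_{(j-5)\ell}$-measurable. Put
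\[
\V=\sum_j\tr\big(A_j\Ex[B_jB_j^*]A_j^*\big),\qquad \W=\beta\max_j\|A_j\|.
\]
\begin{itemize}
\item[(a)] If $\V=O_p(a_T^2)$ and $\W=O_p(b_T)$, then $\|\sum A_jB_j\|=O_p(a_T+\sqrt\epsilon\,b_T)$.
\item[(b)] There are events $\Omega_T$, not depending on $\{A_j\}$, such that $P(\Omega_T)\to1$ and, for all $a,x>0$,
\[
P\Big(\Omega_T,\ \sqrt\V+\W\leq a,\ \Big\|\sum A_jB_j\Big\|>xa\Big)\leq Ke^{-x/K}.
\]
\item[(c)] Let $A_j,B_j$ be vectors and $A_jB_j=\ip{A_j}{B_j}$. Suppose that $\W\Pcon0$, $\V=O_p(1)$ and
\[
\V^*:=\sum_{|i-j|\leq2}\ip{A_i\otimes A_j}{\Ex(B_i\otimes B_j)}\Pcon c
\]
for a constant $c$. Then $\sum A_jB_j\Dcon\mathcal N(0,c)$.
\end{itemize}
\end{lemma}
PROOF. Write $\Ex_j=\Ex(\cdot|\F_{j\ell})$ and
\[
\delta=\sum_j\big(\beta^{-1}\|\Ex_{j-3}B_j\|+\beta^{-2}\|\Ex_{j-3}(B_jB_j^*)-\Ex(B_jB_j^*)\|\big).
\]
By (I1), $\Ex\delta\lesssim\epsilon$. The drift $\sum A_j\Ex_{j-3}B_j$ has norm at most $\W\delta$. The rest of the sum splits into three martingales, according to $j$ modulo 3. Their increments are at most $2\beta\|A_j\|$, and their conditional second moments sum to at most $\V+\W^2\delta$. The bound on an increment and its conditional second moment are known one step in advance. We may therefore stop before either the bound or the accumulated second moment passes a given level. Chebyshev's inequality then gives (a), and (I3) gives (b) with $\Omega_T=\{\delta\leq1\}$.

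For (c), let $\eta\to0$ slowly. Set $A_j=0$ from the first $j$ at which $\beta\|A_j\|>\eta$ or the partial sum of $\V$ exceeds $1/\eta$. With probability tending to one this changes nothing. Now $\Delta_j=\ip{A_j}{B_j}$ satisfies $|\Delta_j|\leq\eta$ and $\sum\Ex\Delta_j^2\lesssim1/\eta$. Put $D_j=\Delta_j-\Ex_{j-3}\Delta_j$, and $D_j=0$ outside the range of $j$. Then $\sum\Ex|D_j-\Delta_j|\to0$. Define
\[
h_j=\Ex_j(D_{j+1}+D_{j+2}),\qquad d_j=D_j+h_j-h_{j-1},\qquad \xi_j=D_j^2+2D_j(D_{j+1}+D_{j+2}).
\]
The $d_j$ are martingale differences bounded by $K\eta$, and $\sum d_j=\sum D_j$. Moreover
\[
\sum\Ex_{j-1}d_j^2=\sum\Ex_{j-3}\xi_j+\sum(\Ex_{j-1}\xi_j-\Ex_{j-3}\xi_j)+\sum(\Ex_{j-1}h_j^2-h_j^2).
\]
The last two sums are centred, with variances $\lesssim\eta^2\sum\Ex\Delta_j^2\to0$. In the first sum we may replace $D$ by $\Delta$. Since $A_j,A_{j+1},A_{j+2}$ are $\F_{(j-3)\ell}$-measurable, (I1) shows that this sum is $\V^*+o_p(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) completes the proof. \hfill$\Box$

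\medskip
From now on $q$ is an integer with $q/T^{1/(s+1)}\to\infty$ and $q\lesssim T^{1/(s+1)}\log T$. Thus, for large $T$,
\begin{equation}\label{eq:q}
T\leq q^{s+1}\qquad\text{and}\qquad q^2\leq T^{1-c}\ \text{ for some }c>0 .
\end{equation}
Let $\{y_t\}$ be $\ell$-regular with $q\leq\ell\lesssim q$, and let $a_t$ be $\F_{t-5\ell}$-measurable. Let $a_ty_t$ denote either a tensor product, or the action of a Hilbert--Schmidt operator $a_t$ on $y_t$. Put
\[
[a]=\Big(\sum_{t=1}^T\|a_t\|^2\Big)^{1/2}+q\max_t\|a_t\|.
\]
Stack the $y_t$ and the $a_t$ with $(j-1)\ell<t\leq j\ell$ to form $B_j$ and $A_j$. Then $B_jB_j^*$ has entries $\ip{y_t}{y_{t'}}$ in the first case and $y_t\otimes y_{t'}$ in the second. Regularity gives $\sqrt\V+\W\lesssim[a]$, so
\begin{equation}\label{eq:tail}
P\Big(\Omega_T,\ [a]\leq b,\ \Big\|\sum_ta_ty_t\Big\|>xb\Big)\leq Ke^{-x/K}.
\end{equation}
This has two consequences.
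\begin{itemize}
\item[(T1)] If $[a]=O_p(b_T)$, then $\|\sum a_ty_t\|=O_p(b_T)$.
\item[(T2)] If the maximum of $[a]$ over a family of $T^{O(1)}$ coefficient sequences is $O_p(b_T)$, then the maximum of $\|\sum a_ty_t\|$ over the family is $O_p(b_T\log T)$.
\end{itemize}
The mixing coefficients are invariant under time reversal. Hence, for $y_t=z_t$, both statements also hold when $a_t$ is a function of $\{X_u:u\geq t+5q\}$. We call this the {\it backward} form. Applying (T2) on a grid of frequencies with mesh $T^{-2}$ gives
\begin{equation}\label{eq:dft}
\max_{n\leq T}\sup_\omega\Big\|\sum_{t=1}^nz_te^{it\omega}\Big\|=O_p(\sqrt T\log T).
\end{equation}
This also holds for any uniformly bounded, centred, Hilbert space valued function of $X_t$, which may depend on $T$.

\subsection{Proof of Theorem \ref{thm:null}}

Let $S_r^0=\sum_{v=r+1}^T(z_{v-r}\otimes z_v-C_r)$ and $\bar z=T^{-1}\sum z_t$. Then
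\begin{equation}\label{eq:centre}
T(\widehat C_r-C_r)-S_r^0=-rC_r-\bar z\otimes\sum_{t=r+1}^Tz_t-\sum_{t=1}^{T-r}z_t\otimes\bar z+(T-r)\bar z\otimes\bar z .
\end{equation}
The squared norms of these differences sum to $O_p(M)$ over $0\leq r\leq M$, and $\Ex\|S_r^0\|^2\lesssim T$. Hence, under Assumption \ref{ass} alone,
\begin{equation}\label{eq:reduce}
T^2(\Q_T-E_T)=2\sum_{r=1}^Mw_r\big(\|S_r^0\|^2-(T-r)\mu\big)+o_p(T\sqrt M).
\end{equation}
Let $m=\min(M,25q)$. We write the sum in (\ref{eq:reduce}) as $\mathcal S_1+\mathcal S_2$, where $\mathcal S_1$ contains the lags $r\leq m$.

If $q/T^{1/(s+1)}$ grows slowly enough, then
\begin{equation}\label{eq:key}
mq^2\log^2T=o(T\sqrt M)\qquad\text{and}\qquad m^{2-s}=o(\sqrt M).
\end{equation}
For $s>3/2$ this follows from $m\leq5\sqrt{qM}$, $m\leq M$ and $s+1>5/2$. For $s\leq3/2$, condition (\ref{eq:band}) allows us to take $q^3\log^2T=o(T\sqrt M)$, and $q^{2-s}\leq q^3/T$ by (\ref{eq:q}). By passing to subsequences, and multiplying $q$ by a constant if necessary, we need consider only two cases:
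\[
\text{Case I: }\ m=M;\qquad\qquad\text{Case II: }\ m=25q=o(M).
\]

\begin{lemma}\label{lem:short}
In Case I, $\mathcal S_1/(T\sqrt M)\Dcon\mathcal N(0,2\sigma^2)$. In Case II, $\mathcal S_1=o_p(T\sqrt M)$.
\end{lemma}
PROOF. Take $\R=[1,m]$ and $\ell=25q$. Put $\I_j=((j-1)\ell,j\ell]\cap[1,T]$, $Y_j=S(\I_j)$ and $A_j=S((j-5)\ell)$. Note that $\|Y_j\|\lesssim q\sqrt m$. The vector $(\lambda_rS_r^0)_{r\in\R}$ differs from $S(T)$ by $O_p(m)$, and $m^2=o(T)$. So by (\ref{eq:mean}) and (\ref{eq:key}) we may replace $\mathcal S_1$ by $\|S(T)\|^2-\Ex\|S(T)\|^2$. We have
\[
\|S(T)\|^2=\mathcal D_1+2\sum_j\ip{A_j}{Y_j},\qquad \mathcal D_1=\sum_j\xi_j,\qquad\xi_j=\sum_{i:|i-j|\leq4}\ip{Y_i}{Y_j}.
\]

{\it Step 1: the diagonal.} We have $|\cov(\xi_j,\xi_{j+k})|\lesssim m^2q^{4-s}\bar\alpha(k)$. For $|k|\leq10$ this follows from Lemma \ref{lem:mom}(ii), and otherwise from mixing and $|\xi_j|\lesssim mq^2$. Therefore $\var(\mathcal D_1)\lesssim Tm^2q^{3-s}\leq m^2q^4$. By Lemma \ref{lem:mom}(i), $|\sum_j\Ex\ip{A_j}{Y_j}|\lesssim Tmq^{1-s}\leq mq^2$. Thus, by (\ref{eq:key}),
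\[
\mathcal S_1=2\sum_j\ip{A_j}{Y_j}+o_p(T\sqrt M).
\]

{\it Step 2: removing the large blocks.} Let $\beta=(qmT)^{1/4}$, so that $\beta^2/(qm)\to\infty$ and $\beta^2/T\to0$. Write $Y_j=Y_j'+Y_j''$, where $Y_j'$ and $Y_j''$ are the centred versions of $Y_jI(\|Y_j\|\leq\beta)$ and $Y_jI(\|Y_j\|>\beta)$. The covariance operators of both are dominated by that of $Y_j$. Let $\Theta_j$ be the covariance operator of $Y_j''$. Then $\|\Theta_j\|\lesssim q\sqrt M$ by (\ref{eq:hs}), and $\tr\,\Theta_j=o(qm)$ by Lemma \ref{lem:mom}(ii) with $p>2$. By (\ref{eq:theta}), uniformly in $\I$ and $j$,
\begin{equation}\label{eq:heavy}
\Ex\ip{S(\I)}{\Theta_jS(\I)}=o(|\I|qM).
\end{equation}
Group the indices $j$ into the sets $\mathcal J_k=((k-1)\ell,k\ell]$, and put $\bar A_k=S((k-5)\ell^2)$ and $\bar Y_k=\sum_{j\in\mathcal J_k}Y_j''$. Then
\[
\sum_j\ip{A_j}{Y_j''}=\sum_k\sum_{j\in\mathcal J_k}\ip{A_j-\bar A_k}{Y_j''}+\sum_k\ip{\bar A_k}{\bar Y_k}.
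\]
To the first sum we apply Lemma \ref{lem:block}(a) with block length $\ell$. By (\ref{eq:heavy}), $\Ex\V=o(T^2M)$. Each $A_j-\bar A_k$ is a sum over at most $5\ell^2$ times, so (T2) bounds their maximum by $O_p(q\sqrt m\log T)$. Hence $\W=O_p(mq^2\log T)$, and the first sum is $o_p(T\sqrt M)$.

To the second sum we apply Lemma \ref{lem:block}(a) with block length $\ell^2$. Here $\epsilon\leq1/T$ by (\ref{eq:q}), and $\W=O_p(q^2\sqrt m\sqrt{Tm})$ by Lemma \ref{lem:mom}(ii). Thus $\sqrt\epsilon\,\W=O_p(mq^2)$. In the covariance operator of $\bar Y_k$, the pairs $i,j\in\mathcal J_k$ with $|i-j|\leq2$ contribute an operator dominated by $5\sum_{j\in\mathcal J_k}\Theta_j$. By (I1), the other pairs contribute an operator of Hilbert--Schmidt norm $O(mq^{3-s})$. Since $\|\Ex(\bar A_k\otimes\bar A_k)\|\lesssim T\sqrt M$,
\[
\Ex\V\lesssim o(T^2M)+\frac{T}{q^2}\,T\sqrt M\,mq^{3-s}\leq o(T^2M)+T\sqrt M\,mq^2=o(T^2M).
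\]
So the second sum is also $o_p(T\sqrt M)$.

{\it Step 3: the remaining blocks.} For $\sum\ip{A_j}{Y_j'}$ we have $\W=O_p(\beta\sqrt{Tm})=o_p(T\sqrt M)$. By (\ref{eq:hs}), $\Ex\V\lesssim T^2(m+m^{4-2s})$. In Case II this is $o(T^2M)$, and Lemma \ref{lem:block}(a) finishes the proof.

In Case I it is $O(T^2M)$, and we must evaluate $\V^*$. By (\ref{eq:heavy}) and the Cauchy--Schwarz inequality, replacing $\Ex(Y_i'\otimes Y_j')$ by $\Ex(Y_i\otimes Y_j)$ changes $\V^*$ by $o_p(T^2M)$. By (\ref{eq:hs}),
\[
\big\|\Ex(Y_i\otimes Y_j)-I(i=j)|\I_j|\Sigma\big\|\lesssim\sqrt m\sum_h\min(|h|,\ell)\bar\alpha(h)+\ell m^{2-s}=o(q\sqrt M).
\]
For any operator $\Theta$ we have $2|\ip a{\Theta b}|\leq\ip a{|\Theta^*|a}+\ip b{|\Theta|b}$. So (\ref{eq:theta}) gives $\Ex|\ip{A_i}{\Theta A_j}|\lesssim T\sqrt M\|\Theta\|$. Together with Lemma \ref{lem:lln}, this yields
\[
\V^*=\sum_j|\I_j|\ip{A_j}{\Sigma A_j}+o_p(T^2M)=\tfrac12\sigma^2T^2M+o_p(T^2M).
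\]
We conclude by Lemma \ref{lem:block}(c). \hfill$\Box$

\begin{lemma}\label{lem:long}
In Case II, $\mathcal S_2/(T\sqrt M)\Dcon\mathcal N(0,2\sigma^2)$.
\end{lemma}
PROOF. Now $\R=(25q,M]$, and all lags $r,r'$ range over $\R$. By (\ref{eq:q}) and (\ref{eq:key}),
\begin{equation}\label{eq:key2}
q^3\log^2T=o(T\sqrt M),\qquad Tq^{1-2s}\leq q^{2-s}=o(\sqrt M).
\end{equation}
Define the uncentred sums $\widetilde S_r(n)=\lambda_r\sum_{r<v\leq n}z_{v-r}\otimes z_v$, and $\widetilde S(n)=(\widetilde S_r(n))_{r\in\R}$. Lemma \ref{lem:mom} and (\ref{eq:key2}) give
\begin{equation}\label{eq:tilde}
\max_{n\leq T}\Ex\|\widetilde S(n)-S(n)\|^2\lesssim M^2+T^2q^{1-2s}=o(TM),\quad
\Xi:=\sum_r\max_{n\leq T}\|\widetilde S_r(n)\|^2=O_p(TM).
\end{equation}
Further,
\[
\|\widetilde S(T)\|^2-\sum_rw_r\|S_r^0\|^2=\sum_rw_r(T-r)^2\|C_r\|^2+2\sum_rw_r(T-r)\ip{S_r^0}{C_r}.
\]
The first term on the right is $O(T^2q^{1-2s})$. By (\ref{eq:cum}), the second has variance $\lesssim T^3(q^{1-2s}+q^{3-3s})\lesssim T^2q^{4-2s}$. Both terms are therefore $o_p(T\sqrt M)$.

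We expand $\|\widetilde S(T)\|^2$ as a sum over two times $v,v'$, and collect the terms with $|v-v'|\leq5q$ in $\mathcal D_2$. This gives
\[
\|\widetilde S(T)\|^2=\mathcal D_2+2\sum_{v=1}^T\ip{b_v}{z_v},\qquad
b_v=\sum_rw_r\sum_{r<v'<v-5q}\ip{z_{v'-r}}{z_{v-r}}z_{v'},
\]
where $b_v$ is $\F_{v-5q}$-measurable.

{\it Step 1: the diagonal.} Let $\eta_{v,h}=\ip{z_{v-h}}{z_v}-\tau_h$, $e_0=1$, and $e_h=2$ for $h>0$. Then
\[
\mathcal D_2=\sum_{h=0}^{5q}e_h\sum_rw_r\sum_{v=r+h+1}^T(\tau_h+\eta_{v-r,h})(\tau_h+\eta_{v,h}).
\]
The constant term is $\mu\sum_rw_r(T-r)+O(M+TMq^{1-2s})$. The terms linear in $\eta$ are $O(M\sqrt T)$ in $L^2$. The quadratic term is $q\sum_v\ip{a_v}{y_v}$, where
\[
y_v=q^{-1/2}\big(\sqrt{e_h}\,\eta_{v,h}I(v>h)\big)_{0\leq h\leq5q},\qquad a_v=\sum_rw_ry_{v-r}.
\]
Here $\{y_v\}$ is $5q$-regular and $a_v$ is $\F_{v-25q}$-measurable. Also $\Ex\|a_v\|^2\lesssim M$, and $\max_v\|a_v\|=O_p((\sqrt M+q)\log T)$ by (T2). By (T1), the quadratic term is $O_p(q\sqrt{TM}+q^2(\sqrt M+q)\log T)$. Altogether, by (\ref{eq:q}) and (\ref{eq:key2}),
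\[
\mathcal S_2=2\sum_v\ip{b_v}{z_v}+o_p(T\sqrt M).
\]
The remaining steps verify the conditions of Lemma \ref{lem:block}(c) for this sum, with $\ell=q$.

{\it Step 2: the largest coefficient.} We sum over the earliest time $t=v'-r$. This gives
\[
b_v=\sum_{t\geq1}c_{t,v}z_t,\qquad c_{t,v}=\sum_rw_rI(t+r<v-5q)\,z_{t+r}\otimes z_{v-r},
\]
where $(f\otimes g)z=\ip gzf$. The operator $c_{t,v}$ is a function of $\{X_u:u\geq t+5q\}$.

In $c_{t,v}$ there are $O(q)$ terms whose two times are within $5q$ of each other. The other terms form two sums, according to which time is later, and (T2) applies to each with the earlier factor as coefficient. Thus
\begin{equation}\label{eq:c}
\max_{t,v}\|c_{t,v}\|=O_p\big((\sqrt M+q)\log T\big).
\end{equation}
As a function of $t$, $c_{t,v}$ is a convolution of $\{z_u:1\leq u<v-5q\}$ with a sequence of at most $M$ bounded terms. Parseval's identity and (\ref{eq:dft}) give $\max_v\sum_t\|c_{t,v}\|^2=O_p(TM\log^2T)$. By the backward form of (T2),
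\begin{equation}\label{eq:bmax}
q\max_v\|b_v\|=O_p\big(q(\sqrt{TM}+q^2)\log^2T\big)=o_p(T\sqrt M).
\end{equation}

{\it Step 3: the recent past.} Write $b_v=b_v'+b_v''$, where $b_v'$ contains the terms with $v'>v-3M$. Then $b_v'=\sum_tc_{t,v}'z_t$, where $c'_{t,v}$ has the further restriction $t+r>v-3M$. It satisfies (\ref{eq:c}), and it vanishes unless $0<v-t<4M$.

We also have $\Ex\|c_{t,v}'\|^2\lesssim M$. To see this, split $c'_{t,v}$ according to which of its two times is later, and index each half by the later time $u$. The earlier time is $t+v-u$. In the inner product of the terms $u'<u$, three of the four times are at most $u'$, so its expectation is $O(\bar\alpha(u-u'))$. The backward form of (T1), applied to the whole vector $(b_v')_v=\sum_t(c_{t,v}')_vz_t$, now gives
\begin{equation}\label{eq:near}
\Big(\sum_v\|b_v'\|^2\Big)^{1/2}=O_p\big(M\sqrt T+q\sqrt M(\sqrt M+q)\log T\big)=o_p(T\sqrt M).
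\end{equation}

{\it Step 4: the distant past.} We have $b_v''=\sum_r\lambda_r\widetilde S_r(v-3M)^*z_{v-r}$. Fix an integer $h$ and an operator $\Gamma$ with $\|\Gamma\|_{\op}\leq1$. With sums over $1\leq v,v+h\leq T$,
\begin{gather*}
\sum_v\ip{b_v''}{\Gamma b_{v+h}''}=\sum_{u,u'}\ip{a_{u,u'}}{z_u\otimes z_{u'}},\\
a_{u,u'}=\sum_v\lambda_{v-u}\lambda_{v+h-u'}\widetilde S_{v-u}(v-3M)\,\Gamma\,\widetilde S_{v+h-u'}(v+h-3M)^*.
\end{gather*}
By the Cauchy--Schwarz inequality, $\|a_{u,u'}\|\leq\Xi$. For large $T$, $a_{u,u'}$ vanishes unless $|u-u'|\leq2M$, and it is $\F_{\min(u,u')-25q}$-measurable. We claim that
\begin{equation}\label{eq:claim}
\sum_{u,u'}\ip{a_{u,u'}}{z_u\otimes z_{u'}-C_{u'-u}}=o_p(T^2M).
\end{equation}
By (\ref{eq:tilde}), we can truncate each $a_{u,u'}$ at a large multiple of $TM$ and rescale. It is then enough to obtain $o_p(T)$ when $\|a_{u,u'}\|\leq1$. By symmetry we consider only $u\leq u'$.

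For the terms with $u'-u\leq5q$, we apply (T1) to the $5q$-regular sequence $q^{-1/2}(z_{u'-k}\otimes z_{u'}-C_k)_{0\leq k\leq5q}$. They contribute $O_p(q\sqrt T+q^2)$. In the other terms, the $C_{u'-u}$ contribute $O(Tq^{1-s})$. What is left is $\sum_{u'}\ip{g_{u'}}{z_{u'}}$, with $g_{u'}=\sum_{u<u'-5q}a_{u,u'}^*z_u$. By (\ref{eq:tail}),
\[
\Ex\big(\|g_{u'}\|^2I(\Omega_T)\big)\lesssim M+q^2,\qquad\max_{u'}\|g_{u'}\|=O_p\big((\sqrt M+q)\log T\big).
\]
Hence $[g]=o_p(T)$, and (T1) proves (\ref{eq:claim}).

{\it Step 5: the conditional variance.} Take $h=0$ and $\Gamma$ the identity. Then (\ref{eq:near}) and (\ref{eq:claim}) give $\sum_v\|b_v\|^2=O_p(T^2M)$, and so $\V=O_p(T^2M)$. Next take $\Gamma=C_h$. Using also (\ref{eq:tilde}) and Lemma \ref{lem:lln}, we obtain
\begin{align*}
\sum_v\ip{b_v}{C_hb_{v+h}}&=\sum_v\ip{\widetilde S(v-3M)}{\Sigma_h\widetilde S(v+h-3M)}+o_p(T^2M)\\
&=\tfrac12T^2\ip\Sigma{\Sigma_h}+o_p(T^2M).
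\end{align*}
For fixed $k$, $\V^*$ differs from the sum of the left sides over $|h|\leq k$ by at most $Kk^{1-s}\sum_v\|b_v\|^2$. Also $\sum_{|h|>k}|\ip\Sigma{\Sigma_h}|\lesssim k^{1-s}M$. Therefore $\V^*=\frac12\sigma^2T^2M+o_p(T^2M)$. Since (\ref{eq:bmax}) controls $\W$, Lemma \ref{lem:block}(c) applies. \hfill$\Box$

\medskip
{\bf PROOF of Theorem \ref{thm:null}} In Case I, $\mathcal S_2=0$. So in both cases Lemmas \ref{lem:short} and \ref{lem:long} give $(\mathcal S_1+\mathcal S_2)/(T\sqrt M)\Dcon\mathcal N(0,2\sigma^2)$. Since $V_T=8\sigma^2M/T^2$, the result follows from (\ref{eq:reduce}). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:below}}

Processes with heavy tailed holding times are a classical source of counterexamples under mixing; see Doukhan, Massart and Rio (1994). We use a variant whose mixing rate is immediate. Let $\{L_i\}_{i\in\mathbb Z}$ and $\{U_i\}_{i\in\mathbb Z}$ be independent iid sequences, with $U_i$ uniform on $[0,1]$ and $P(L_i=2^k)$ proportional to $2^{-k(s+1)}$, $k\geq0$. We call $[i,i+L_i)$ the $i$th spell and $U_i$ its mark. Each time $t$ lies in at least one spell and, almost surely, in finitely many. Let $X_t$ be the mark of the longest of these, taking the earliest in case of a tie.

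This process is stationary with uniform marginal, and
\begin{equation}\label{eq:cover}
P(\text{some spell contains both }0\text{ and }r)\leq\sum_{k\geq r}P(L_0>k)\lesssim\bar\alpha(r).
\end{equation}
The variables $X_t$, $t\leq0$, are determined by the spells $i\leq0$. Off the event in (\ref{eq:cover}), the variables $X_t$, $t\geq r$, are determined by the spells $i\geq1$. Hence $\alpha(r)=O(r^{-s})$.

\medskip
{\bf PROOF of Theorem \ref{thm:below}} By (\ref{eq:reduce}) it suffices to study $\zeta=\|\mathbf S\|^2/(T\sqrt M)-c_T'$, where $\mathbf S=(\lambda_rS_r^0)_{r=1}^M$ and the $c_T'$ are arbitrary constants. Let $\ell$ be the largest power of two not exceeding $\min(M,T^{1/(s+1)})$, and let $n=TP(L_0=\ell)/8$. Then $n\gtrsim1$, and the conditions on $s$ and $M$ give $M\lesssim\ell^{4-2s}=o(\ell^2)$.

Consider the spells of length $\ell$ that meet no other spell of length $\ell$ or more. Let $\mathcal A_1$ consist of those starting in $(T/8,T/4]$, and $\mathcal A_2$ of those starting in $(T/2,5T/8]$. For $a=1,2$, let $\Delta_a$ be the change in $\mathbf S$ when the marks $U_i$, $i\in\mathcal A_a$, are replaced by independent copies $U_i'$. For large $T$ no product $z_{v-r}\otimes z_v$ involves both sets, so the two changes add. We thus have four variables with the law of $\zeta$, corresponding to neither, either or both replacements, and
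\begin{equation}\label{eq:second}
\zeta_{11}-\zeta_{10}-\zeta_{01}+\zeta_{00}=\frac{2\ip{\Delta_1}{\Delta_2}}{T\sqrt M}.
\end{equation}

Let $\phi(u)$ be the function $x\mapsto I(u\leq x)-x$, and let $\psi(u)=\phi(u)\otimes\phi(u)$. The products with both times in one spell of $\mathcal A_a$ contribute $g\otimes W_a$ to $\Delta_a$, where
\[
g=\big(\lambda_r(\ell-r)_+\big)_{r=1}^M,\qquad W_a=\sum_{i\in\mathcal A_a}\big(\psi(U_i')-\psi(U_i)\big).
\]
The condition on $\lambda$ gives $\|g\|^2\asymp\ell^3$.

The other affected products have the form $\phi(U_i)\otimes\phi(U_j)$ with $i\neq j$, before or after the replacement. Given the lengths, products belonging to different unordered pairs $\{i,j\}$ are orthogonal. At lag $r$, the second moment of their sum is therefore at most a constant times the expected number of choices of a spell $i\in\mathcal A_a$, times $v,v'$ in it, and a sign, such that another spell contains $v\pm r$ and $v'\pm r$. By (\ref{eq:cover}) and the independence of the lengths, this number is $O(n\ell)$. Hence
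\[
\Ex\|\Delta_a-g\otimes W_a\|^2\lesssim n\ell M=o(n\ell^3).
\]
Since $\Ex\|W_a\|^2\lesssim n$, the right side of (\ref{eq:second}) equals
\[
\rho_T\big(\ip{W_1}{W_2}/n+o_p(1)\big),\qquad \rho_T=\frac{2n\|g\|^2}{T\sqrt M}\asymp\frac{\ell^{2-s}}{\sqrt M}\gtrsim1 .
\]

A given spell of length $\ell$ meets another of length $\ell$ or more with probability $O(\ell^{-s})$. Dropping this restriction from $\mathcal A_a$ changes $W_a$ by $o_p(\sqrt n)$ and makes $W_1,W_2$ independent. Every subsequence has a further subsequence on which $n\to n_0\in(0,\infty]$. On it, $W_1/\sqrt n$ and $W_2/\sqrt n$ converge jointly to independent, identically distributed, nonzero variables $W$ and $W'$. These are centred Gaussian if $n_0=\infty$, and compound Poisson otherwise.

In both cases $Z=\ip W{W'}$ satisfies $\Ex e^{\varepsilon Z^2}=\infty$ for every $\varepsilon>0$. In the Gaussian case, $Z$ is conditionally normal given $W$, with an unbounded variance. In the Poisson case, take a small ball around a nonzero point in the support of the jump distribution. With probability at least $e^{-Kk\log k}$, both $W$ and $W'$ consist of exactly $k\geq2$ jumps from this ball, and then $Z\geq k^2/K$.

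If $\zeta$ had a normal limit along a subsequence, (\ref{eq:second}) would imply $P(|Z|>x)\leq Ke^{-x^2/K}$, a contradiction. If $s<3/2$ and $M=o(T^\gamma)$, then $\rho_T\to\infty$. As $P(Z\neq0)>0$, (\ref{eq:second}) then excludes tightness. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:rank}}

We may take $F$ to be uniform, so that $\C_r=C_r$. Define $\widehat C_r^{<}$ like $\widehat C_r$, but with the indicators $I(X_t<x)$. Put
\[
\Gamma_r(x,y)=\sqrt T\lambda_r\big(\widehat C_r^{<}(x,y)-C_r(x,y)\big),\qquad\Gamma=(\Gamma_r)_{|r|\leq M}.
\]
We write $\|\cdot\|$ and $\|\cdot\|_T$ for the $L^2$ norms with respect to $dx\,dy$ and $d\widehat F_T(x)d\widehat F_T(y)$. Then $T\Q_T=\|\Gamma\|^2=O_p(M)$.

Let $\xi(u)=\inf\{x:\widehat F_T(x)>u\}$. Then $\widehat F_T(X_t)\leq u$ if and only if $X_t<\xi(u)$, and $\xi$ maps Lebesgue measure on $[0,1)$ to the empirical measure. Therefore
\begin{equation}\label{eq:rank}
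T\Q_{T,\C}=\sum_r\iint\big|\Gamma_r(\xi(u_1),\xi(u_2))+\beta_r(u_1,u_2)\big|^2du_1du_2,
\end{equation}
where $\beta_r(u_1,u_2)=\sqrt T\lambda_r\{C_r(\xi(u_1),\xi(u_2))-C_r(u_1,u_2)\}$. Ranking thus changes the integrating measure and perturbs the centring. We deal first with the measure, using the dyadic decomposition familiar from the Rademacher--Menshov inequality.

\begin{lemma}\label{lem:measure}
Under the conditions of Theorem \ref{thm:rank}, $\|\Gamma\|_T^2=\|\Gamma\|^2+o_p(\sqrt M)$, and $\|\Gamma_r\|_T=O_p(1)$ for each fixed $r$.
\end{lemma}
PROOF. Choose $L$ with $T^4\leq2^L<2T^4$, and divide $[0,1)$ into cells of length $2^{-L}$. Let $\underline x$ be the left endpoint of the cell of $x$, and put $\bar\Gamma(x,y)=\Gamma(\underline x,\underline y)$.

{\it Step 1: changing the measure for $\bar\Gamma$.} Let $\phi(u)$ be the vector of indicators $I(u\in J)$, over the dyadic intervals $J$ of lengths $2^{-1},\ldots,2^{-L}$. The interval $[0,\underline x)$ is a disjoint union of at most $L$ of these. Hence there is a vector $e(x)$ with
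\[
I(u<\underline x)=\ip{\phi(u)}{e(x)},\qquad\|\phi(u)\|^2=L,\qquad\|e(x)\|^2\leq L.
\]
It follows that $\bar\Gamma_r(x,y)=\ip{\Phi_r}{e(x)\otimes e(y)}$, where $\Phi_r$ is $\sqrt T\lambda_r$ times the error of the lag $r$ sample covariance of $\{\phi(X_t)\}$. By Lemma \ref{lem:mom}(i) and (\ref{eq:centre}), applied to $\phi(X_t)/\sqrt L$ after centring, $\Ex\|\Phi_r\|^2\lesssim L^2$.

Let $\widehat A=T^{-1}\sum_te(X_t)\otimes e(X_t)$ and $A=\Ex\widehat A$. Both have norm at most $L$, and $\|\widehat A-A\|=O_p(L/\sqrt T)$ by (I1). Therefore
\[
\sum_r\big|\|\bar\Gamma_r\|_T^2-\|\bar\Gamma_r\|^2\big|=\sum_r\big|\ip{\Phi_r}{(\widehat A\otimes\widehat A-A\otimes A)\Phi_r}\big|=O_p(ML^4/\sqrt T).
\]
This is $o_p(\sqrt M)$ because $\kappa\geq8$. A single term is $O_p(L^4/\sqrt T)$. Since $\|\Gamma\|=O_p(\sqrt M)$ and $\|\Gamma_r\|=O_p(1)$, it remains to show that $\|\Gamma-\bar\Gamma\|$ and $\|\Gamma-\bar\Gamma\|_T$ are $o_p(1)$.

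{\it Step 2: the discretisation error.} The functions $C_r$ are uniformly Lipschitz, so their discretisation is negligible in both norms. The sample covariances change only if $x$ or $y$ is in an occupied cell. This set has Lebesgue measure at most $2T^{-3}$, and $\sum_r\Gamma_r^2\lesssim T^2$. Thus $\|\Gamma-\bar\Gamma\|\to0$.

For the other norm, let $N_t$ be the number of observations in the cell of $X_t$. Applying (I1) to the unit vectors that indicate the cells, we see that $X_0$ and $X_h$ share a cell with probability at most $2^{-L}+K\bar\alpha(h)$. If $N_t>4k$, at least half of the observations in that cell are at time distance $k$ or more from $t$. So, for $1\leq k\leq T$,
\[
\Ex\sum_tN_t\lesssim T,\qquad\Ex\sum_tN_tI(N_t>4k)\lesssim Tk^{1-s}.
\]
In particular, $\max_tN_t\leq(\sum_tN_t)^{1/2}=O_p(\sqrt T)$.

Let $f_x$ be the vector $(I(X_t<x))_{t\leq T}$ minus its sample mean. By the representation in Step 1, and (\ref{eq:dft}) applied to the centred $\phi(X_t)/\sqrt L$,
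\[
J^*:=\sup_{x,\omega}\Big|\sum_tf_x(t)e^{it\omega}\Big|\leq O_p(L\sqrt T\log T)+2\max_tN_t=O_p(\sqrt T\log^2T).
\]
For $x=X_t$, the vector $d=f_x-f_{\underline x}$ satisfies $\sum_u|d(u)|\leq2N_t$ and $\sum_ud(u)^2\leq N_t$. For every $y$, a direct bound and Parseval's identity give
\[
\frac1T\sum_{|r|\leq M}\Big(\sum_ud(u)f_y(u+r)\Big)^2\leq\frac1T\min\big\{4MN_t^2,\ N_t(J^*)^2\big\}.
\]
We discretise one argument at a time, and use the first bound when $N_t\leq4k$ and the second otherwise. This gives
\[
\|\Gamma-\bar\Gamma\|_T^2=O_p\big(kM/T+k^{1-s}\log^4T\big)+o(1).
\]
With $k=\lceil(\log T)^{5/(s-1)}\rceil$, the right side is $o_p(1)$. \hfill$\Box$

\medskip
{\bf PROOF of Theorem \ref{thm:rank}} Let $\delta=\sup_{0\leq x\leq1}|\widehat F_T(x)-x|$, so that $|\xi(u)-u|\leq\delta$. For a stationary sequence with continuous marginal and $\alpha(r)=O(r^{-s})$, $s>1$, the empirical process converges weakly (Rio, 2017, Theorem 7.2). Hence $\delta=O_p(T^{-1/2})$.

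For each $y$, the function $C_r(\cdot,y)$ is the integral of $p_r(x,y)=P(X_r\leq y|X_0=x)-y$. We have $|p_r|\leq1$ and, by mixing, $\int|p_r(x,y)|dx\lesssim\bar\alpha(r)$. By the Cauchy--Schwarz inequality,
\[
\int|C_r(\xi(u),y)-C_r(u,y)|^2du\leq\delta\iint_{|x-u|\leq\delta}p_r(x,y)^2dx\,du\lesssim\delta^2\bar\alpha(r).
\]
The same holds in the second argument. Therefore $\|\beta_r\|^2\lesssim T\delta^2\bar\alpha(r)$, and $\sum_r\|\beta_r\|^2=O_p(1)$. By Lemma \ref{lem:measure}, for fixed $k$ the cross term in (\ref{eq:rank}) is at most
\[
2\sum_{|r|\leq k}\|\Gamma_r\|_T\|\beta_r\|+2\|\Gamma\|_T\Big(\sum_{|r|>k}\|\beta_r\|^2\Big)^{1/2}=O_p(1)+k^{(1-s)/2}O_p(\sqrt M),
\]
where the last $O_p$ term does not depend on $k$. As $k$ is arbitrary, the cross term is $o_p(\sqrt M)$. Thus $T\Q_{T,\C}=\|\Gamma\|_T^2+o_p(\sqrt M)=T\Q_T+o_p(\sqrt M)$. \hfill$\Box$

\medskip
{\bf PROOF of Corollary \ref{cor}} With probability tending to one, estimating $\theta$ adds to $\beta_r$ a function bounded by $\sqrt T|\widehat\theta-\theta_0|a_r$. Since $\sum a_r^2<\infty$, the preceding argument is unaffected. The estimate of $\mu$ has error $O_p(T^{-1/2})$, which changes $E_T$ by $O_p(MT^{-3/2})=o_p(V_T^{1/2})$. The fitted spectral density converges uniformly in probability, so the estimate of $\nu$ is consistent. The result follows from Theorem \ref{thm:null}. \hfill$\Box$

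\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Birr, S., Kley, T. and Volgushev, S. (2019). Model assessment for time series dynamics using copula spectral densities: a graphical tool. {\it J. Multivariate Anal.}, 172, 122--146.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. {\it Ann. Probab.}, 10, 689--701.
\item Dette, H., Hallin, M., Kley, T. and Volgushev, S. (2015). Of copulas, quantiles, ranks and spectra: an $L_1$-approach to spectral analysis. {\it Bernoulli}, 21, 781--831.
\item Dette, H. and Paparoditis, E. (2009). Bootstrapping frequency domain tests in multivariate time series with an application to comparing spectral densities. {\it J. R. Stat. Soc. B}, 71, 831--857.
\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 30, 63--82.
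\item Eichler, M. (2008). Testing nonparametric and semiparametric hypotheses in vector stationary processes. {\it J. Multivariate Anal.}, 99, 968--1009.
\item Gordin, M. I. (1969). The central limit theorem for stationary processes. {\it Soviet Math. Dokl.}, 10, 1174--1176.
\item Goto, Y., Kley, T., Van Hecke, R., Volgushev, S., Dette, H. and Hallin, M. (2022). The integrated copula spectrum. {\it Ann. Statist.}, 50, 3563--3591.
\item Hall, P. and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.
\item Hong, Y. (1996). Consistent testing for serial correlation of unknown form. {\it Econometrica}, 64, 837--864.
\item Hong, Y. (2000). Generalized spectral tests for serial dependence. {\it J. R. Stat. Soc. B}, 62, 557--574.
\item Kley, T., Volgushev, S., Dette, H. and Hallin, M. (2016). Quantile spectral processes: asymptotic analysis and inference. {\it Bernoulli}, 22, 1770--1807.
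\item Lee, J. and Subba Rao, S. (2011). The quantile spectral density and comparison based tests for nonlinear time series. arXiv:1112.2759.
\item Leucht, A., Paparoditis, E., Rademacher, D. and Sapatinas, T. (2022). Testing equality of spectral density operators for functional processes. {\it J. Multivariate Anal.}, 189. arXiv:2004.03412.
\item Peligrad, M., Utev, S. and Wu, W. B. (2007). A maximal $L_p$-inequality for stationary sequences and its applications. {\it Proc. Amer. Math. Soc.}, 135, 541--550.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. {\it Ann. Probab.}, 22, 1679--1706.
\item Rio, E. (2017). {\it Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. {\it Econometric Theory}, 27, 312--343.
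\item Skaug, H. J. and Tj{\o}stheim, D. (1993). A nonparametric test of serial independence based on the empirical distribution function. {\it Biometrika}, 80, 591--602.
\item Xiao, H. and Wu, W. B. (2014). Portmanteau test and simultaneous inference for serial covariances. {\it Statist. Sinica}, 24, 577--599.
\end{list}

\end{document}
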